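# CONSISTENCY OF A BAYESIAN PROCEDURE FOR ARBITRARY CLASSES OF NONNESTED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Bayes factors identify the true member of a fixed finite class of normal linear models. When the number and the dimensions of the models are unrestricted, the usual procedures can fail although consistent selection is possible. We construct a prior, by repeatedly projecting each model on its competitors, whose fractional posterior is consistent essentially whenever any selector is. For an arbitrary class of mutually exclusive linear hypotheses, the minimax probability of error lies between $S(\sigma)/(1+2S(\sigma))$ and $S(2\sigma)$, where $S$ is an explicit sum over the distances from a mean to the competing models. There is no additional cost for the dimensions or for the number of the models, and the factor 2 cannot be improved. The result extends to symmetric convex nuisance sets, to general convex models after a small enlargement, and, with one further term, to variable selection with an arbitrary design. No rule based only on the residual sums of squares of the models, BIC included, has this property. The bounds hold however diffuse the initial prior is, so the procedure is free of the Jeffreys–Lindley paradox.

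## 1. Introduction

Two nested regular models are compared consistently by the Bayes factor. For nonnested models there is less theory, and it is not even clear how their priors should be related. Intrinsic priors [Berger and Pericchi (1996)] center the prior of the larger model at the smaller one, and this presupposes nesting.

Casella, Girón, Martínez and Moreno (2009) dealt with nonnested regressions by comparing each of them with either the full model or the null model. Using the Schwarz approximation, they proved that both forms of encompassing are consistent when the number of regressors is fixed. They pointed out that a general result for nonnested models was lacking. They also observed that the asymptotic preferences of the posterior are governed by the distances from the true mean to the candidate models.

Later work lets the problem grow with the sample size. Pairs of models of growing dimension are treated by Moreno, Girón and Casella (2010) and Wang and Maruyama (2016). Sufficient conditions for consistency in the whole class are given by Shang and Clayton (2011), Johnson and Rossell (2012), Moreno, Girón and Casella (2015), Castillo, Schmidt-Hieber and van der Vaart (2015) and Yang, Wainwright and Jordan (2016); see Chib and Kuffner (2016) for a review. These results restrict the design, the dimensions or the number of models. Here we ask whether the distances alone decide when consistent selection is possible, and whether a Bayesian procedure then achieves it.

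Let $\mathbf y\sim \mathrm N_n(\mu,\sigma^2\mathbf I_n)$, and let model $M_j$ state that $\mu\in C_j$. Write $R(\sigma)$ for the minimax probability of selecting a wrong model, and put

$$
S(\sigma)=\sup_T\ \sup_{\mu\in C_T}\ \sum_{j\ne T}\exp\left\{-\frac{d(\mu,C_j)^2}{2\sigma^2}\right\},\tag{1}
$$

where $d$ is Euclidean distance. Our main result is that, for every countable class of affine sets $C_j$,

$$
\frac{S(\sigma)}{1+2S(\sigma)}\ \le\ R(\sigma)\ \le\ S(2\sigma).\tag{2}
$$

For simple hypotheses the upper bound is the classical union–Bhattacharyya bound. The point of (2) is that this bound survives, unchanged, when every model has its own nuisance parameters of arbitrary dimension. It is obtained from an explicit prior. In particular, whatever error probability a selector can guarantee from one run of an experiment, the Bayesian procedure essentially guarantees from four.

The closest earlier result that we know is that of Goldenshluger, Juditsky and Nemirovski (2015); see also Juditsky and Nemirovski (2020). They combine the optimal tests for pairs of convex hypotheses, and the resulting rule is optimal up to a factor in the sample size that is logarithmic in the number of hypotheses. Their bound charges a model for every competitor that comes near it somewhere. In (1) the supremum is outside the sum, so competitors add up only when they are near the same mean. Section 5 shows that the difference is real.

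Several ingredients of our procedure are known. Priors induced by projection appear in McCulloch and Rossi (1992), and a Markov chain moving between models defines the integral priors of Cano, Salmerón and Robert (2008). Fractional posteriors were studied by Walker and Hjort (2001) and Zhang (2006). Choosing the prior under the null so that a Bayes factor has bounded expectation at every null parameter is central to Grünwald, de Heide and Koolen (2024). The series that defines our prior is an analogue, for measures on the means, of the Perron–Frobenius weights of Goldenshluger, Juditsky and Nemirovski (2015).

We proceed as follows. Section 2 defines the prior and the posterior model probabilities. Section 3 bounds the sampling expectation of the posterior odds. Section 4 proves (2) and treats convex models and variable selection. Section 5 compares the procedure with least squares criteria and pairwise tests, and Section 6 is a discussion.

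## 2. Projection priors for model selection

Let $\mathfrak M=\{M_j\}$ be a finite or countable class of at least two models

$$
M_j:\ \mathbf y\sim \mathrm N_n(\mu,\sigma^2\mathbf I_n),\qquad \mu\in C_j,
$$

where each $C_j\subset\mathbb R^n$ is nonempty, closed and convex. In the regression $\mu=\mathbf X\beta$, a general linear hypothesis $\mathbf A_j\beta=\mathbf c_j$ gives an affine set $C_j$.

A selector is a family of functions $\psi_j(\mathbf y)\ge0$ with sum one, and

$$
R(\sigma)=\inf_\psi\ \sup_T\ \sup_{\mu\in C_T}E_\mu\{1-\psi_T(\mathbf y)\}.
$$

This can be small only if the models are mutually exclusive. For that reason, in variable selection the nonzero coefficients will be bounded away from zero. When the sets $C_j$ are replaced by other sets $D_j$, we write $R_D$ and $S_D$.

### 2.1. Mutual encompassing

We do not refer the models to a largest or a smallest one. Instead, every model receives prior mass at the points where it best imitates the others.

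The prior of $M_j$ will be supported on a closed convex set $D_j\supset C_j$. For affine models $D_j=C_j$. Let $H_j$ be the nearest point map onto $D_j$, and fix a number $0<b<1$. Put

$$
\tau^2=\frac{\sigma^2}{b},\qquad \rho=\frac b{1-b},\qquad \kappa=\frac{b(1-b)}{2\sigma^2},\qquad s=\frac{\sigma}{\sqrt{b(1-b)}},\tag{3}
$$

so that $\kappa=1/(2s^2)$.

An unnormalized prior is a family $\pi=(\pi_j)$, where $\pi_j$ is a measure on $D_j$. Its mass is $|\pi|=\sum_j\pi_j(D_j)$. Define a new family $K\pi$ by

$$
\int f\,d(K\pi)_i=\sum_{j\ne i}\int f(H_ix)\,e^{-\kappa\, d(x,D_i)^2}\,\pi_j(dx),\qquad f\ge0.\tag{4}
$$

Thus every point is projected on each competing model, and its mass is discounted according to the distance traveled.

Let $\pi^0$ be any proper prior, which we call the *initial prior*, and let $\alpha>0$. The *projection prior* is

$$
\pi=\sum_{r=0}^\infty\alpha^{-r}K^r\pi^0 .\tag{5}
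$$

LEMMA 1. *Suppose that $\alpha>S_D(s)$. Then $|\pi|<\infty$, every $\pi_j$ is nonzero, and*

$$
K\pi\le\alpha\pi.\tag{6}
$$

*The total variation distance between $\pi/|\pi|$ and $\pi^0$ is at most $S_D(s)/\alpha$.*

PROOF. Taking $f=1$ in (4) and summing over $i$ gives $|K\nu|\le S_D(s)|\nu|$ for every $\nu$. Hence $|\pi|\le(1-S_D(s)/\alpha)^{-1}$. The identity $\pi=\pi^0+K\pi/\alpha$ gives (6). It also shows that, as soon as one component of $\pi$ is nonzero, all the others are. Finally, $\pi/|\pi|$ is a mixture in which $\pi^0$ has weight $1/|\pi|\ge1-S_D(s)/\alpha$. □

### 2.2. Posterior model probabilities

We raise the likelihood to the power $b$. The marginals and the posterior probabilities are then

$$
L(\mathbf y,x)=e^{-\|\mathbf y-x\|^2/(2\tau^2)},\qquad m_j(\mathbf y)=\int L(\mathbf y,x)\,\pi_j(dx),\qquad P(M_j|\mathbf y)=\frac{m_j(\mathbf y)}{\sum_im_i(\mathbf y)}.
$$

The posterior odds against $M_T$ are

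$$
O_T(\mathbf y)=\frac{1-P(M_T|\mathbf y)}{P(M_T|\mathbf y)}=\sum_{j\ne T}\frac{m_j(\mathbf y)}{m_T(\mathbf y)}.
$$

The *projection procedure* selects a model of highest posterior probability. It can miss $M_T$ only when $O_T\ge1$, so its probability of error is at most $E_\mu O_T$.

## 3. Sampling behavior of the posterior odds

Say that a closed convex set $D$ *contains the reflection of $B$ about $\mu$* if

$$
\mu\in D\quad\text{and}\quad \mu+\rho(\mu-v)\in D\ \text{ for all }v\in B.
$$

The following inequality takes the place of the Schwarz approximation. It is exact, and the dimension does not appear in it.

LEMMA 2. *Let $\mathbf y\sim\mathrm N_n(\mu,\sigma_0^2\mathbf I_n)$ with $\sigma_0\le\sigma$. Let $\nu$ be a finite nonzero measure on a closed convex set $B$, and put*

$$
m(\mathbf y)=\int L(\mathbf y,v)\,\nu(dv),\qquad F(x)=E_\mu\frac{L(\mathbf y,x)}{m(\mathbf y)}.
$$

*Then $\int F\,d\nu=1$, and $F$ is bounded on bounded sets. If $D$ contains the reflection of $B$ about $\mu$, and $x^*$ is the point of $D$ nearest to $x$, then*

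$$
F(x)\le e^{-\kappa\,d(x,D)^2}F(x^*).\tag{7}
$$

PROOF. The first assertion follows from Tonelli's theorem. Restricting $\nu$ to a ball of positive measure shows that $L(\mathbf y,x)/m(\mathbf y)\le e^{c(1+\|\mathbf y\|)}$, uniformly for $x$ in a bounded set. This gives the second assertion.

For (7), put $u=x-x^*$, $b_0=\sigma_0^2/\tau^2\le b$ and $h(\mathbf y)=L(\mathbf y,x^*)/m(\mathbf y)$. We have

$$
L(\mathbf y,x)=L(\mathbf y,x^*)\exp\left\{\frac{u'(\mathbf y-x^*)-\|u\|^2/2}{\tau^2}\right\}.
$$

Completing the square in the normal density gives

$$
E_\mu\left[h(\mathbf y)e^{u'(\mathbf y-\mu)/\tau^2}\right]=e^{b_0\|u\|^2/(2\tau^2)}\,E_\mu h(\mathbf y+b_0u).
$$

Therefore

$$
F(x)=\exp\left\{\frac{u'(\mu-x^*)-(1-b_0)\|u\|^2/2}{\tau^2}\right\}E_\mu h(\mathbf y+b_0u).\tag{8}
$$

Next, observe that

$$
\frac1{h(\mathbf y)}=\int\exp\left\{\frac{(v-x^*)'\mathbf y-(\|v\|^2-\|x^*\|^2)/2}{\tau^2}\right\}\nu(dv)
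$$

is an everywhere finite Laplace transform. Hence $\log h$ is smooth and concave. Its gradient is $(x^*-\bar v(\mathbf y))/\tau^2$, where

$$
\bar v(\mathbf y)=\frac1{m(\mathbf y)}\int v\,L(\mathbf y,v)\,\nu(dv)\ \in B.
$$

By concavity,

$$
h(\mathbf y+b_0u)\le h(\mathbf y)\exp\{b_0u'(x^*-\bar v(\mathbf y))/\tau^2\}.
$$

Substituting in (8), we obtain

$$
F(x)\le E_\mu\left[h(\mathbf y)\exp\left\{\frac{1-b_0}{\tau^2}\left(u'(z(\mathbf y)-x^*)-\frac{\|u\|^2}2\right)\right\}\right],
$$

where

$$
z(\mathbf y)=\mu+\frac{b_0}{1-b_0}\,(\mu-\bar v(\mathbf y)).
$$

The point $z(\mathbf y)$ lies on the segment from $\mu$ to $\mu+\rho(\mu-\bar v(\mathbf y))$, so it belongs to $D$. Since $x^*$ is the projection of $x$ on $D$, it follows that $u'(z(\mathbf y)-x^*)\le0$. Finally, $(1-b_0)/(2\tau^2)\ge\kappa$ and $E_\mu h(\mathbf y)=F(x^*)$. This proves (7). □

We will use the following condition on the supports.

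**Condition (R).** For every $j$ and every $\mu\in C_j$, the set $D_j$ contains its own reflection about $\mu$.

An affine set satisfies this with $D_j=C_j$ and any $b$.

THEOREM 1. *Assume condition (R), and let $\alpha>S_D(s)$. Then, for every initial prior, every $T$, every $\mu\in C_T$ and every error variance not exceeding $\sigma^2$,*

$$
E_\mu\,O_T(\mathbf y)\le\alpha.
$$

*Consequently, $R(\sigma)\le S_D(s)$.*

PROOF. Apply Lemma 2 with $\nu=\pi_T$ and $B=D=D_T$. Using (7), (4) and (6) in turn,

$$
\begin{aligned}
E_\mu O_T=\sum_{j\ne T}\int F\,d\pi_j
&\le\sum_{j\ne T}\int F(H_Tx)\,e^{-\kappa\,d(x,D_T)^2}\,\pi_j(dx)\\
&=\int F\,d(K\pi)_T\ \le\ \alpha\int F\,d\pi_T=\alpha .
\end{aligned}
$$

Letting $\alpha$ decrease to $S_D(s)$ gives the bound on $R(\sigma)$. □

## 4. Consistency of the projection procedure

The argument has three steps:

1. Bound the error of every selector from below in terms of $S$.
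2. Match this bound with Theorem 1 when the models are affine.
3. Choose the supports $D_j$ so that the argument also covers constrained parameters.

### 4.1. A necessary condition

The lower bound is a change of measure argument of a standard kind [compare Birgé (2005)].

THEOREM 2. *For every class of models, $R(\sigma)\ge S(\sigma)/(1+2S(\sigma))$, where the right side is $1/2$ if $S(\sigma)=\infty$.*

PROOF. Suppose that all the error probabilities of a selector $\psi$ are at most $r$, where $0<r<1/2$, and put $z=\Phi^{-1}(1-r)$. Fix $T$ and $\mu\in C_T$. For $j\ne T$, let $\mu_j$ be the point of $C_j$ nearest to $\mu$, and let $t_j=\|\mu_j-\mu\|/\sigma$. Since $E_{\mu_j}\psi_j\ge1-r$, the Neyman–Pearson lemma gives

$$
E_\mu\psi_j\ge\Phi(z-t_j)\ge e^{-t_j^2/2}\int_{-z}^ze^{wt_j}\phi(w)\,dw\ge(1-2r)\,e^{-t_j^2/2}.
$$

The sum of the left sides over $j\ne T$ is at most $r$. Hence $(1-2r)S(\sigma)\le r$, and the assertion follows. □

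### 4.2. Linear hypotheses

We can now state the main result.

THEOREM 3. *Let the sets $C_j$ be affine, of any number and any dimensions. Then*

$$
\frac{S(\sigma)}{1+2S(\sigma)}\le R(\sigma)\le S(2\sigma).
$$

*For every $\alpha>S(2\sigma)$ and every initial prior, the projection procedure with $D_j=C_j$ and $b=1/2$ satisfies $E_\mu O_T\le\alpha$ for all $T$ and all $\mu\in C_T$.*

PROOF. Condition (R) holds, and $b=1/2$ gives $s=2\sigma$ in (3). Apply Theorems 1 and 2. □

Consider now a sequence of problems, in which the class of models and the variance may change arbitrarily with $n$.

COROLLARY 1. *If some selector is uniformly consistent, then $S_n(\sigma_n)\to0$. Conversely, suppose that the models are affine and that $S_n(2\sigma_n)\to0$. Then the projection procedure with $b=1/2$ and $\alpha_n=S_n(2\sigma_n)^{1/2}$ satisfies*

$$
\inf_T\inf_{\mu\in C_T}E_\mu P(M_T|\mathbf y)\to1,
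$$

*and the total variation distance between its prior and the initial prior tends to zero.*

PROOF. Combine Theorems 2 and 3 with Lemma 1. □

Thus a vanishing perturbation makes any sequence of priors uniformly consistent. Since averaging four replicates halves $\sigma$, the necessary and the sufficient conditions differ by a factor of four in the sample size. Neither can be improved.

EXAMPLE 1. Let $\sigma=1$ and let $N\to\infty$.

(i) Fix $0<c<c_1<2$. Let the models be the points of $\{0,\Delta\}^N$, with $\Delta^2=2c_1^2\log N$. Then

$$
S(c)=(1+N^{-c_1^2/c^2})^N-1\to0.
$$

The nearest point rule is Bayes for the uniform prior and has constant risk, so it is minimax. Therefore $R(1)=1-\{1-\Phi(-\Delta/2)\}^N$. This tends to one, because $N\Phi(-\Delta/2)=N^{1-c_1^2/4+o(1)}$. Hence $S(2\sigma)$ cannot be replaced by $S(c\sigma)$ in the sufficient condition.

(ii) Fix $1<c_1<c$. Let the models be the origin and the points $\Delta\mathbf e_1,\dots,\Delta\mathbf e_N$, where the $\mathbf e_i$ are the coordinate vectors and $\Delta^2=2c\log N$. Thresholding the coordinates at $(2c_1\log N)^{1/2}$ is uniformly consistent, while $S(c)\ge N^{1-1/c}\to\infty$. Hence $S(\sigma)$ cannot be replaced by $S(c\sigma)$ in the necessary condition.

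### 4.3. Extensions to convex models

For a convex set $C$ and $\eta>0$, let $C^\eta$ be the closure of $C+\eta(C-C)$. This multiplies every width of $C$ by $1+2\eta$, and it leaves affine sets unchanged.

THEOREM 4. *Let the $C_j$ be arbitrary closed convex sets. Take $D_j=C_j^\eta$ and $b=\eta/(1+2\eta)$. Then condition (R) holds, so Theorem 1 applies with*

$$
s=\frac{(1+2\eta)\,\sigma}{\sqrt{\eta(1+\eta)}}.
$$

*In particular, if $R_D(s)=r<1/2$, the projection procedure can be run with any $\alpha>r/(1-2r)$.*

PROOF. Let $\mu\in C_j$ and $v=c+\eta(c_1-c_2)$, with $c,c_1,c_2\in C_j$. Since $C_j-C_j$ is convex,

$$
\mu-v=(\mu-c)+\eta(c_2-c_1)\in(1+\eta)(C_j-C_j).
$$

Here $\rho=\eta/(1+\eta)$, so $\mu+\rho(\mu-v)\in C_j+\eta(C_j-C_j)$. Taking limits gives (R). The last assertion follows from Theorem 2 applied to the sets $D_j$. □

For symmetric nuisance sets the enlargement can be absorbed in the strength of the signal.

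COROLLARY 2. *Let $C_j=t\mathbf c_j+U_j$, where $t>0$ and each $U_j$ is closed, convex and symmetric about the origin. Write $R_t$ and $S_t$ to show the dependence on $t$. Then*

$$
\frac{S_t(\sigma)}{1+2S_t(\sigma)}\le R_t(\sigma)\le S_{t/\sqrt5}(\sigma).
$$

PROOF. Take $\eta=(\sqrt5-1)/2$ in Theorem 4. Then $\eta(1+\eta)=1$ and $1+2\eta=\sqrt5$, so that $s=\sqrt5\,\sigma$ and $D_j=\sqrt5\,\{(t/\sqrt5)\mathbf c_j+U_j\}$. The sum (1) is unchanged when the sets and the standard deviation are multiplied by the same number. Hence $S_D(s)=S_{t/\sqrt5}(\sigma)$. The lower bound is Theorem 2. □

### 4.4. Variable selection

Let $\mathbf X$ be any $n\times k$ design matrix, where $k$ may exceed $n$. An intercept, or any other regressors common to all the models, can be projected out beforehand. A model specifies a set $T$ of regressors together with signs $e_i=\pm1$ for $i\in T$. We suppress the signs in the notation and put

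$$
C_T=\{\mathbf X_T\beta:\ e_i\beta_i\ge a\ \text{ for all }i\in T\},
$$

where $a>0$. There is no upper bound on the coefficients. The class $\mathfrak M$ may be any collection of such models in which each $\mathbf X_T$ has full column rank. Let $g^T_{il}$ be the entries of $(\mathbf X_T'\mathbf X_T)^{-1}$, and define

$$
V(\sigma)=\max_T\sum_{i\in T}\exp\left\{-\frac{3a^2}{32\,\sigma^2g^T_{ii}}\right\}.
$$

This quantity involves only the standard errors that a model has when it is known to be true. It does not depend on the competitors of the model.

The enlargement of Section 4.3 would turn $C_T$ into a subspace, so we argue differently. Take $b=1/4$, which gives $\rho=1/3$ and $\kappa=3/(32\sigma^2)$. Let $D_T=C_T/2$, the same model with threshold $a/2$.

We also add to $K$ some moves that stay within a model. For $x=\mathbf X_T\gamma\in D_T$ and each $i\in T$ with $|\gamma_i|>5a/2$, define the closed convex set

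$$
D_{T,i}(x)=\{\mathbf X_T\tilde\gamma\in D_T:\ |\tilde\gamma_i|\le|\gamma_i|-a\}.
$$

The additional move sends $x$ to its projection on $D_{T,i}(x)$, with weight $\exp\{-\kappa\,d(x,D_{T,i}(x))^2\}$. The prior is defined by (5) with this enlarged operator.

THEOREM 5. *Let $S(5\sigma)+V(\sigma)<\alpha\le1$. Then, for every initial prior, the procedure just described satisfies $E_\mu O_T\le\alpha$ for all $T$ and all $\mu\in C_T$. Consequently, for every design,*

$$
\frac{S(\sigma)}{1+2S(\sigma)}\le R(\sigma)\le S(5\sigma)+V(\sigma).
$$

PROOF. We first bound the mass of the moves. Here $s=4\sigma/\sqrt3$, so the moves from a point to the other models have total weight at most

$$
S_D(s)=S(2s)=S(8\sigma/\sqrt3)\le S(5\sigma).
$$

By the Cauchy–Schwarz inequality, $(\gamma_i-\tilde\gamma_i)^2\le g^T_{ii}\|\mathbf X_T(\gamma-\tilde\gamma)\|^2$. Hence

$$
d(x,D_{T,i}(x))^2\ge a^2/g^T_{ii},\tag{9}
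$$

and the additional moves have total weight at most $V(\sigma)$. As in Lemma 1, the prior $\pi$ is finite, its components are nonzero, and $K\pi\le\alpha\pi$.

Now fix $\mu=\mathbf X_T\beta\in C_T$ and consider the compact convex set

$$
B=\{\mathbf X_T\gamma\in D_T:\ |\gamma_i|\le\tfrac52|\beta_i|\ \text{ for all }i\in T\}.
$$

Let $B^*=\{\mu+(\mu-v)/3:\ v\in B\}$. This set is compact and convex, and it contains $\mu$. The $i$th coefficient of a point of $B^*$ has sign $e_i$, and its absolute value lies between $|\beta_i|/2$ and $4|\beta_i|/3$. In particular, $B^*\subset D_T$.

If $x=\mathbf X_T\gamma\in D_T\setminus B$, let $i(x)$ be the first index $i$ for which $|\gamma_i|>5|\beta_i|/2$. The corresponding move is available, and $|\gamma_i|-a>3|\beta_i|/2$. Therefore

$$
B^*\subset D_{T,i(x)}(x).\tag{10}
$$

We claim that $\pi_T(B)>0$. This is clear if $T$ is empty. Otherwise, by (9) and (10), the move $i(x)$ decreases $\|x-\mu\|^2$ by at least $c=a^2/\max_ig^T_{ii}$. Let $w$ be the essential infimum of $\|x-\mu\|^2$ under $\pi_T$. If $\pi_T(B)=0$, the moves from the set $\{\|x-\mu\|^2<w+c\}$ give positive $(K\pi)_T$ measure to $\{\|x-\mu\|^2<w\}$. This contradicts $K\pi\le\alpha\pi$, and the claim follows.

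Apply Lemma 2 with $\nu$ equal to the restriction of $\pi_T$ to $B$. Taking $D=B^*$ in (7) shows that $F$ is bounded on $\mathbb R^n$. Thus the quantities

$$
W=\sum_{j\ne T}\int F\,d\pi_j,\qquad I=\int_{D_T\setminus B}F\,d\pi_T
$$

are finite. Use (7) with $D=D_T$ in $W$, and with $D=D_{T,i(x)}(x)$ in $I$. This gives

$$
W+I\le\int F\,d(K\pi)_T\le\alpha\int F\,d\pi_T=\alpha(1+I).
$$

Since $\alpha\le1$, we conclude that $W\le\alpha$. Finally, $m_T\ge m$, so $E_\mu O_T\le W$. The lower bound is Theorem 2. □

The term $V$ tends to zero when $a$ exceeds the largest standard error by a suitable multiple of $(\log|T|)^{1/2}$ and their ratio tends to infinity. It can be dropped altogether under the following condition.

COROLLARY 3. *Suppose that $\mathfrak M$ is closed under deletion of a regressor, and that $|g^T_{li}|\le g^T_{ii}/2$ for all $T$ and all $l\ne i$. Then $R(\sigma)\le2S(5\sigma)$.*

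PROOF. Let $\beta_l=2ae_l$ for $l\in T$, and fix $i\in T$. The vector with coordinates $\beta_l-\beta_ig^T_{li}/g^T_{ii}$ vanishes at $l=i$, and elsewhere it differs from $\beta$ by at most $a$. It therefore defines a point of $C_{T\setminus\{i\}}$, at squared distance $4a^2/g^T_{ii}$ from $\mathbf X_T\beta$. Summing over $i$ gives $V(\sigma)\le S(8\sigma/\sqrt3)\le S(5\sigma)$. □

EXAMPLE 2. Suppose that the models have at most $p$ regressors, and that $\|\mathbf X\beta\|^2\ge\lambda n\|\beta\|^2$ whenever $\beta$ has at most $2p$ nonzero entries. Two models whose signed supports differ in $h$ places are at squared distance at least $h\lambda na^2$. A model has at most $(2k)^h$ such competitors. Therefore

$$
S(5\sigma)\le\sum_{h\ge1}\left(2k\,e^{-\lambda na^2/(50\sigma^2)}\right)^h,\qquad V(\sigma)\le p\,e^{-3\lambda na^2/(32\sigma^2)}.
$$

If $k\to\infty$, both bounds tend to zero when $\lambda na^2\ge51\sigma^2\log k$. This recovers the familiar type of condition for high-dimensional selection [see, e.g., Wainwright (2009)]. Theorem 5 itself needs no such eigenvalue bound, and it counts only the competitors that are actually near the mean.

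## 5. Comparison with other selectors

It is natural to ask whether a simpler rule satisfies (2). We give a single class of affine models on which the two standard constructions both fail.

Let $\sigma=1$ and write $\mathbf y=(\mathbf u,\mathbf z,\mathbf w_1,\dots,\mathbf w_N)$, where $\mathbf u\in\mathbb R^2$, $\mathbf z\in\mathbb R^N$ and $\mathbf w_l\in\mathbb R^p$. Take lines $\ell_1,\dots,\ell_N$ in the plane, no two parallel and no three concurrent. Magnify the configuration until no point is within distance $(8\log N)^{1/2}$ of three lines. Model $M_j$ states that

$$
E\mathbf u\in\ell_j,\qquad E\mathbf z=\Delta\mathbf e_j,\qquad E\mathbf w_l=0\ \text{ for }l\ne j.
$$

The mean of $\mathbf w_j$ is a nuisance parameter of $M_j$.

THEOREM 6. *Let $\Delta\to\infty$, with $2\Delta^2\le\log N$ and $\Delta^4/p\to0$. Then:*

(i) *the projection procedure with $b=1/2$ and $\alpha=3e^{-\Delta^2/4}$ has error at most $\alpha$;*

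(ii) *every selector that depends only on the statistics of the optimal pairwise tests has maximum error at least $1/2-o(1)$;*

(iii) *every selector that depends only on the residual sums of squares $RSS_j=d(\mathbf y,C_j)^2$ has maximum error at least $1/2-o(1)$.*

PROOF. Part (i). For $\mu\in C_T$ and $j\ne T$ we have $d(\mu,C_j)^2\ge2\Delta^2+d(E\mathbf u,\ell_j)^2$. The last term exceeds $8\log N$ for all but at most one such $j$. Hence $S(2)\le2e^{-\Delta^2/4}$, and Theorem 3 applies.

Part (ii). The closest points of $C_i$ and $C_j$ differ only in the block $\mathbf z$, so the optimal test between them is based on $z_i-z_j$. A selector built from these statistics is a function of $\mathbf z$, and it has to choose among the points $\Delta\mathbf e_j$. For that problem $S(1)=(N-1)e^{-\Delta^2}\to\infty$, and Theorem 2 applies.

Part (iii). Consider the means in $C_1$ and in $C_2$ for which $E\mathbf u$ is the intersection of $\ell_1$ and $\ell_2$, and all $E\mathbf w_l=0$. Under both of them the variables $A_l=\|\mathbf w_l\|^2$ are independent $\chi^2_p$, and

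$$
RSS_j=d(\mathbf u,\ell_j)^2+\|\mathbf z-\Delta\mathbf e_j\|^2+\sum_{l\ne j}A_l .
$$

Condition on $\mathbf u$ and on the error $\xi=\mathbf z-E\mathbf z$. Changing the mean from the second to the first adds

$$
2\Delta(\xi_1-\xi_2)-2\Delta^2(1_{j=1}-1_{j=2})
$$

to $RSS_j$. The same effect is produced by adding to each $A_l$ the amount

$$
t_l=\frac{2\Delta(\xi_1-\xi_2)}{N-1}+2\Delta^2(1_{l=1}-1_{l=2}).
$$

The $\chi^2_p$ density is unimodal with maximum $O(p^{-1/2})$, so a shift by $t$ moves it by $O(|t|p^{-1/2})$ in total variation. Moreover, $E\sum_l|t_l|=O(\Delta^2)$. The two laws of $(RSS_1,\dots,RSS_N)$ are therefore at total variation distance $O(\Delta^2p^{-1/2})$, which tends to zero. □

Part (iii) covers AIC, BIC and every other penalized least squares criterion, even with penalties tailored to the class. In this example such criteria need $\Delta$ at least of order $p^{1/4}$, and pairwise tests need $\Delta$ at least of order $(\log N)^{1/2}$. The projection procedure needs only $\Delta\to\infty$.

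## 6. Discussion

For a fixed class of linear models, Casella, Girón, Martínez and Moreno (2009) found that the posterior ranks the models by their distance to the truth. Theorem 3 shows that, for mutually exclusive linear hypotheses, distances also decide the problem in which the class is arbitrary. Penalties for dimension are not needed, because the prior of each model already contains an imitation of every competitor. Some further properties and limitations are as follows:

1. The guarantee is uniform in the initial prior. If the initial prior of a model is made more and more diffuse, that model still receives mass by projection from its competitors. The bound $E_\mu O_T\le\alpha$ is unaffected, so the Lindley paradox cannot occur.

2. The variance need not be known. For affine models, fix $\alpha$ and choose $\sigma$, from the geometry alone, so that $S(2\sigma)$ is just below $\alpha$. By Theorem 1 the procedure is valid for every smaller error variance. By Theorem 2, at any noise level $\sigma_1$ with $S(\sigma_1)\ge\alpha$, no selector has maximum error below $\alpha/(1+2\alpha)$, even if it knows $\sigma_1$.

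3. Theorem 1 uses the assumption on $\alpha$ only to make (5) converge. For a finite class of affine models, let $\mathbf E$ have zero diagonal and off-diagonal entries $\exp\{-d(C_i,C_j)^2/(8\sigma^2)\}$. With $b=1/2$, the vector of masses of $K\nu$ is at most $\mathbf E$ times that of $\nu$. Hence any $\alpha$ above the spectral radius of $\mathbf E$ is also allowed. In this way the procedure attains the bound for aggregated pairwise tests as well.

4. The posterior is fractional, and the proof uses this, since $\kappa=0$ when $b=1$. The prior can be simulated by following the chain of projections. We make no claim that the posterior can be computed efficiently when the class is exponentially large.

5. For convex models without symmetry we have paid either the enlargement of Theorem 4 or the term $V$ of Theorem 5. We have not determined whether $R(\sigma)\le S(c\sigma)$ holds, with an absolute constant $c$, for every class of convex models.
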